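# Noise Injection Lets Small Constant-Depth Tanh Networks, but Not ReLU Networks, Count Under Bounded Worst-Case Weight Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights stored in memristors are known only up to multiplicative errors. Ye et al. multiply each weight by independent noise from $\{0,\tfrac12,1\}$ and state a guarantee under which any number of weights may be halved. That guarantee fails as stated, so we ask which Boolean functions can be computed by networks that do have such immunity. The noise is active at inference, and the drift may depend on the input but not on the noise. The answer depends on the sign of the activation.

For activations with one negative and one positive saturation level, such as tanh, we compile every majority circuit with $S$ wires into a network of proportional depth with $O(S^{1+\alpha})$ weights, for any fixed $\alpha>0$. It is correct with any prescribed probability below one, even if every weight is wrong by up to a fixed factor.

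For nonnegative activations, such as ReLU and the logistic sigmoid, no input-independent nonnegative multiplicative noise achieves this. If the drift ranges over a fixed interval $[1-\epsilon,1]$, computing $n$-bit parity with constant advantage at fixed depth $L\ge2$ requires $\exp(\Omega(n^{1/(L-1)}))$ neurons, which is tight for ReLU. The lower bound also holds under random log-normal mismatch between the positive and negative weights of each neuron.

## Introduction

A memristor crossbar evaluates a weighted sum in one physical step, but its conductances drift from their programmed values. Independent errors can be averaged away by redundancy, an idea going back to von Neumann [1]. Systematic errors cannot, and small worst-case variations can destroy the accuracy of trained networks [2].

Ye et al. [3] proposed BayesMulti, which injects multinomial noise into the weights. Their analysis follows randomized smoothing [4], with one unusual feature: the noise level $\tfrac12$ is meant to immunize the network against halving arbitrarily many weights. Certificates that treat the network as a black box deteriorate with dimension when all coordinates are perturbed [5, 6]. Those results do not say whether a suitably designed network can be immune, or whether noise would help it.

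The closest work on this question is by Hajnal, Maass, Pudlák, Szegedy and Turán [7]. They studied threshold gates that behave unpredictably near their threshold and bounded the imprecision that shallow circuits can tolerate. Weight drift is a weaker adversary, because it is fixed before the injected noise is drawn. Recent approximation theory for dropout networks [8] concerns computing accurately despite the noise.

In this study we show that the noise can be a computational resource. With tanh neurons, the noise of BayesMulti makes every majority circuit immune to bounded drift at nearly linear cost. For parity at constant depth, this is an exponential saving over noise-free immune networks. With nonnegative neurons, we prove a lower bound that covers all real weights and all nonnegative multiplicative noise laws. It therefore limits every training method and every search over such noise.

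## Results

### Analog Networks and the Multinomial Guarantee

A *network* on inputs $x\in\{0,1\}^n$ is a directed acyclic graph. Its sources carry $x_i$, $1-x_i$ and the constant $1$. It has $N$ neurons and $\Theta$ edges, called *devices*, and parallel devices are allowed. Neuron $v$ computes

$$z_v=\sum_{e:\,u\to v}\theta_e\,\delta_e\,\eta_e\,h_u,\qquad h_v=\phi(z_v).$$

Here $\theta$ holds the real weights, $\delta$ is the drift, $\eta$ is the injected noise, and $\phi$ is a Borel activation. Biases are devices leaving the constant source. The prediction is $1$ if the output neuron has $z_v>0$, and $0$ otherwise. The depth is the largest number of neurons on a path.

Under *multinomial noise*, the $\eta_e$ are independent and equal $0,\tfrac12,1$ with probabilities $p_1,p_2,1-p_1-p_2$. For a target function $F$, let

$$\operatorname{acc}(x,\delta)=\Pr_\eta[\text{prediction}=F(x)].$$

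The network is *$(\epsilon,\gamma)$-immune* for $F$ if $\operatorname{acc}(x,\delta)\ge\tfrac12+\gamma$ for all $x$ and all $\delta\in[1-\epsilon,1]^\Theta$.

Write $f=\operatorname{acc}(x,\mathbf 1)$. Theorem 1 of [3] asserts that the smoothed prediction survives every $\delta$ with at most $r$ entries outside $\{\tfrac12,1\}$, provided that

$$p_1^{\,r}(1-p_2)^{\Theta-r}\ \ge\ \tfrac32-f. \tag{1}$$

This condition forces $p_2\le(\ln2)/\Theta$, and it is not sufficient. Take one neuron with weights $3$ and $-2$ from the constant source, target $1$, and $p_1=p_2=0.05$. Then $f\ge0.9$, so (1) holds with $r=0$. After the first weight is halved, the accuracy is at most $0.1$.

The error is in Lemma 1 of [3]. At a halved coordinate, the supports of the two noise laws intersect in $\{0,\tfrac12\}$, whereas the proof uses $\{0,1\}$.

### Immunity by Noise Injection for Sign-Changing Activations

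Immunity is not automatic, but it can be built in. Majority circuits and the classes $\mathsf{TC}^0$ and $\mathsf{AC}^0$ are defined in the Methods.

**Theorem 1 (Immunity at nearly linear cost).** *Let $\phi$ have finite limits $-a<0$ at $-\infty$ and $b>0$ at $+\infty$. Fix $\alpha>0$ and multinomial noise with $0<p_1<1$. There is a constant $C=C(\alpha,p_1,a,b)$ with the following property.*

*Let $F$ have a majority circuit of depth $L$ with $S$ wires, let $K\ge2$ be an integer, and let $0<\zeta<\tfrac12$. Then some network with activation $\phi$, depth at most $CL$ and*

$$\Theta\le C\,S^{1+\alpha}\big(K\ln(2/\zeta)\big)^{C}$$

*satisfies $\operatorname{acc}(x,\delta)\ge1-\zeta$ for all $x$ and all $\delta\in[1/K,K]^\Theta$. If $r$ entries of $\delta$ are instead arbitrary real numbers, then $\operatorname{acc}(x,\delta)\ge p_1^{\,r}-\zeta$.*

For these networks the smoothed prediction is correct whenever $p_1^r>\tfrac12+\zeta$. This is the strict form of (1) at $f=1-\zeta$, with the size-dependent factor removed. The two permitted drift values also become a whole interval. The size remains polynomial even when $K$ is polynomial in $S$.

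The construction makes all devices entering a majority vote carry signals with the same mean. Drift then multiplies the mean of their sum by a positive number, which preserves its sign. The difficulty is to route the signals this way in constant depth using devices that themselves drift. Supplementary Note 1 does so using only the randomness of the injected noise.

### Limits of Noise Injection for Nonnegative Activations

Call the noise *admissible* if $\eta$ is any random vector in $[0,\infty)^\Theta$ that is independent of the input and the drift. Its coordinates may be arbitrarily correlated.

A *gain mismatch* assigns two numbers $g_v^+,g_v^-$ to each neuron. They multiply its positive and negative incoming weights, respectively. This models a crossbar that stores the two signs in separate columns.

**Theorem 2 (Lower bound for every admissible noise).** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1$ and $0<\gamma\le\tfrac12$. Consider a network with $\phi\ge0$, admissible noise, $N$ neurons and depth at most $L$, where*

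$$n\ \ge\ (C/\epsilon^2)^L\,\big(\ln(N/\gamma)\big)^{L-1}\ln(1/\gamma). \tag{2}$$

*Its accuracy for parity, averaged over uniform $x$, is less than $\tfrac12+\gamma$:*

*(a) for some fixed gain mismatch with all gains in $[1-\epsilon,1]$;*

*(b) in expectation, when the $\ln g_v^\pm$ are independent $\mathcal N(0,\epsilon^2)$ variables.*

With exact weights, $O(n)$ ReLU neurons compute parity in depth two. Part (b) shows that this efficiency is lost even without an adversary, and even if the law of the mismatch is known during training. The restriction also extends beyond parity.

**Theorem 3 (Exact power of immune ReLU networks).** *Fix $0<\epsilon<1$ and $0<\gamma<\tfrac12$.*

*(a) If $F$ has $(\epsilon,\gamma)$-immune networks with $\phi\ge0$, admissible noise, constant depth and polynomially many devices, then $F\in\mathsf{AC}^0$.*

*(b) Every $F\in\mathsf{AC}^0$ has such networks with ReLU activation, under any fixed multinomial noise with $p_1<1$.*

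*(c) Under this noise and for fixed $L\ge2$, the least number $N$ of neurons in an $(\epsilon,\gamma)$-immune ReLU network of depth at most $L$ for parity satisfies $\ln N\asymp n^{1/(L-1)}$.*

Theorems 2 and 3 are proved in Supplementary Notes 2 and 3.

### Discussion on the Roles of Noise and Activation

The noise in Theorem 1 is necessary. Without it, the bounds on immune networks hold for every activation, as shown at the end of Supplementary Note 3. At constant depth and polynomial size, immune networks therefore have the following power.

| Activation | No injected noise | Multinomial noise, $0<p_1<1$ |
|---|---|---|
| ReLU | exactly $\mathsf{AC}^0$ | exactly $\mathsf{AC}^0$ |
| Logistic sigmoid | within $\mathsf{AC}^0$ | within $\mathsf{AC}^0$ |
| Tanh | within $\mathsf{AC}^0$ | **all of $\mathsf{TC}^0$** |

Tanh and the logistic sigmoid differ by affine changes of variable, so they are interchangeable when weights are exact. Under drift and injected noise, parity separates them exponentially. A single device leaving a tanh neuron can carry either sign, and the drift does not know which sign it will carry.

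The separation persists under the log-normal mismatch of Theorem 2(b). Take $K=S$ in Theorem 1. For fixed $\epsilon$ and $\zeta$, all gains lie in $[1/S,S]$ with probability tending to one as $S\to\infty$.

## Conclusion

The immunity envisaged in [3] is attainable for all majority circuits when the activation saturates at levels of opposite sign. For nonnegative activations, immune networks of constant depth and polynomial size remain within $\mathsf{AC}^0$ under every admissible noise.

The networks of Theorem 1 are constructed rather than trained. They have large constants and use the exact values of $p_1$ and $a/b$. The lower bounds use continuous drift, so they do not settle the case of ReLU with drift restricted to exactly $\{\tfrac12,1\}$. Sign-changing activations without two saturation levels, such as leaky ReLU, also remain open under injected noise.

## Methods

### 1. Circuits and quoted results

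A *majority circuit* has gates $\operatorname{sgn}(y_1+\dots+y_d)$ with $d$ odd. Each $y_i\in\{\pm1\}$ is an input, a constant or an earlier gate, possibly negated. The nonuniform classes $\mathsf{TC}^0$ and $\mathsf{AC}^0$ consist of the functions with constant-depth, polynomial-size circuits of majority gates and of unbounded fan-in AND/OR/NOT gates, respectively. Besides the Hoeffding and Chernoff bounds, we use three published facts.

- **Fact 1 [9].** Adding $m$ integers of $m$ bits, and comparing two such integers, can be done by constant-depth majority circuits with $m^{O(1)}$ wires. In particular, parity is in $\mathsf{TC}^0$.
- **Fact 2 [10].** Suppose a distribution over constant-depth, polynomial-size AND/OR/NOT circuits computes $F$ on each input with probability at least $\tfrac12+\gamma$, for fixed $\gamma>0$. Then $F\in\mathsf{AC}^0$.
- **Fact 3 [11].** For fixed $L\ge2$, parity has layered alternating AND/OR circuits over literals, with an AND at the top, depth $L$ and $2^{O(n^{1/(L-1)})}$ gates.

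### 2. Origin of the techniques

Exchanging mismatched components so that their errors average out is dynamic element matching [12]. Representing numbers by random bits is stochastic computing [13], and dropped synapses serve as a source of randomness in [14]. Our fan-in reduction follows Allender and Koucký [15]. The treatment of $r$ arbitrary faults is the ablation argument of [16].

Estimating a sum from extremes of exponential variables is due to Cohen [17]. We use it to reproduce the law of a drifted sum. Clipping a signed deconvolution kernel appears in [18]. Lemma 5 is a variant of Håstad's switching lemma [11], related to its version for several formulas [19], and is proved by Razborov's encoding method [20].

## Supplementary Information

### Supplementary Note 1: Proof of Theorem 1

It suffices to treat $\delta\in[1/K,1]^\Theta$. For the stated range, apply this case with $K^2$ and divide all weights by $K$.

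We first use the ideal activation $\phi_\infty$, equal to $b$ for $z>0$ and $-a$ otherwise. A neuron is *clear* if $|z_v|\ge1$. A *signal* is the sign of the value of a neuron or of the constant source, possibly negated, with $+1$ meaning true. Put $c_1=\max(a,b,1)$. The parameter $\Lambda\ge1$ is chosen later.

**Lemma 1 (Selector).** *For every probability vector $(\pi_1,\pi_2,\pi_3)$ there is a subnetwork that reads three signals, has depth $D=\lceil2/p_1\rceil$ and has $O(\Lambda^D)$ devices. It has an associated random index $I$ of law $\pi$ and a bad event of probability at most $e^{-\Lambda}$. Both depend only on its own noise and on independent auxiliary randomness. Outside the bad event, for all drifts and input signals, its neurons are clear and the sign of its root equals the $I$th signal.*

*Proof.* Let $c_0=\min(a,b,1)/(2K)$ and $B=1+2c_1/c_0$. Consider a neuron with $T$ incoming devices of weights $\pm B^{T-i}$, for $0\le i<T$. A minus sign implements negation.

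Suppose $i$ is the first device with nonzero noise. Its term has magnitude at least $c_0B^{T-i}$. The later terms have total magnitude at most

$$c_1B^{T-i}/(B-1)=c_0B^{T-i}/2.$$

Since $c_0B/2\ge1$, the neuron is clear and copies the signal on device $i$.

Arrange such neurons in a complete $T$-ary tree of depth $D$. The bad event is that some neuron has zero noise on all its incoming devices. Its probability is at most $T^Dp_1^T\le e^{-\Lambda}$ for a suitable $T=O(\Lambda)$ with $T\ge2$.

Using auxiliary noise, extend the tree so that each internal node has infinitely many children. Starting at the root, always follow the first device with nonzero noise. This reaches the leaf $(i_1,\dots,i_D)$ with probability $(1-p_1)^Dp_1^s$, where $s=i_1+\dots+i_D$ is its *level*.

Label the leaves by $1,2,3$ in order of increasing level. The *deficit* of label $j$ is $\pi_j$ minus the mass already given that label. Each leaf receives a label of largest deficit.

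When a leaf of mass $\omega$ is labelled, the next level contains at least $D$ unlabelled leaves of mass $p_1\omega$. The deficits sum to the unlabelled mass, which is at least $\omega+Dp_1\omega\ge3\omega$. So the largest deficit is at least $\omega$, and no deficit becomes negative. Their sum tends to zero, so label $j$ receives mass exactly $\pi_j$.

Connect each leaf of the finite tree to the signal named by its label. Let $I$ be the label reached in the infinite tree. ∎

In Lemma 2 and the two gate constructions, we assume that every selector returns its $I$th signal. Bad events are counted at assembly.

**Lemma 2 (Averager).** *There is a constant $C_0=C_0(p_1,a,b)$ and, for each $M$, a subnetwork of $M$ selectors and one summing neuron with the following property. Let its input signals $u_1,\dots,u_M$ be independent of each other and of its noise, with means $\mu_j$. Let $\delta_1,\dots,\delta_M$ be the drifts at the summing neuron. If*

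$$\Big|\sum_j\delta_j\mu_j\Big|\ge C_0\sqrt{M\Lambda}, \tag{3}$$

*then, with probability at least $1-e^{-\Lambda}$, that neuron is clear and has the sign of $\sum_j\delta_j\mu_j$.*

*Proof.* Put $\tau=a/(a+b)$ and $\lambda=\min(\tau,1-\tau)$. Selector $j$ chooses among $u_j,+1,-1$ with probabilities $2\lambda,\ \tau-\lambda,\ 1-\tau-\lambda$. Given $u_j$, its value $h_j$ equals $b$ with probability $\tau+\lambda u_j$, and equals $-a$ otherwise. Hence $\mathbb Eh_j=\min(a,b)\mu_j$.

Give the summing neuron unit weights, so that $z=\sum_j\delta_j\eta_jh_j$. Its terms are independent and bounded by $c_1$ in absolute value. Also

$$\mathbb Ez=c_2\sum_j\delta_j\mu_j,\qquad c_2=\min(a,b)\,\mathbb E\eta_1\ge\min(a,b)(1-p_1)/2.$$

By Hoeffding's inequality, $|z-\mathbb Ez|\le2c_1\sqrt{M\Lambda}$ except with probability $2e^{-2\Lambda}\le e^{-\Lambda}$. Any $C_0\ge3c_1/c_2$ works. ∎

**(OR and AND gates.)** Given signals $y_1,\dots,y_d$, put $R=\lceil3C_0^2K^3d\Lambda\rceil$. For each $i$, build $2KR$ selectors that choose uniformly between $y_i$ and $+1$. Their means are $1$ if $y_i$ is true and $0$ otherwise. Feed them, together with $R$ constant signals $-1$, to an averager. It has $M\le3KdR$ inputs.

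If some $y_i$ is true, then $\sum_j\delta_j\mu_j\ge2R-R=R$. If none is true, then $\sum_j\delta_j\mu_j\le-R/K$. In both cases (3) holds, so the averager computes OR. Negating the inputs and the output gives AND.

**(Majority gates.)** Let $d$ be odd and $\ell=\lceil\log_2d\rceil$. A selector choosing uniformly between $+1$ and $-1$ is a fair coin. For each $j\le M$, use $\ell$ fresh coins to specify an index $I_j\in\{1,\dots,2^\ell\}$. Put $u_j=y_{I_j}$ if $I_j\le d$, and let $u_j$ be one further fresh coin otherwise. This is an OR of $2^\ell$ ANDs of $\ell+1$ signals, so the preceding gates compute it.

When those gates return their intended values, the $u_j$ are independent given $y$. They have the same mean $\mu=2^{-\ell}\sum_iy_i$, with $|\mu|\ge1/(2d)$. For every drift, $\sum_j\delta_j\mu$ therefore has the sign of the majority and magnitude at least $M/(2dK)$. An averager with $M=\lceil4C_0^2d^2K^2\Lambda\rceil$ satisfies (3). The whole gate has constant depth and $(dK\Lambda)^{O(1)}$ devices.

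**(Reducing fan-in.)** Let $0<\beta\le1$ and $m=\lceil S^\beta\rceil+\lceil\log_2(S+1)\rceil$. In the given circuit, replace each gate of fan-in $d$ by an $m$-ary tree that adds its input bits, followed by a comparison. The tree has at most $d$ addition nodes and height at most $\lceil1/\beta\rceil$. By Fact 1, the new majority circuit has depth $O(L/\beta)$ and $Sm^{O(1)}$ gates of fan-in $m^{O(1)}$.

**(Assembly.)** Replace each gate of this circuit by the construction above, using fresh devices. For each variable that the circuit uses, add an input neuron with $T$ devices of weight $2K$ from $x_i$ and $T$ devices of weight $-2K$ from $1-x_i$. It is clear with sign $2x_i-1$, except with probability $p_1^T\le e^{-\Lambda}$. The network has at most $S(mK\Lambda)^c$ devices, where $c$ does not depend on $\beta$.

Fix $x$ and $\delta$. Define a *reference run* in which input neurons are correct, selectors return their $I$th signals, and gates return their intended values. There are three kinds of bad event:

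- an input neuron is wrong or not clear;
- the bad event of a selector occurs;
- a summing neuron, fed with reference values, is wrong or not clear.

Each has probability at most $e^{-\Lambda}$. For the third kind, condition on the reference inputs of the gate and apply Lemma 2. If no bad event occurs, induction along the graph shows that the actual run agrees with the reference run and that every neuron is clear.

Take $\Lambda=C_1\ln(2SK/\zeta)$ with $C_1$ large. The total failure probability is then at most $S(mK\Lambda)^ce^{-\Lambda}\le\zeta$. Taking $\beta=\min(1,\alpha/(2c))$ gives the stated size and depth.

**(The actual activation.)** Let $H$ be the largest sum of absolute weights entering a neuron. Choose $A>0$ so that $|\phi(Az)-\phi_\infty(z)|\le1/(2H)$ whenever $|z|\ge\tfrac12$. Multiply all weights by $A$ and use $\phi$.

Suppose the ideal run is clear. Since $0\le\delta_e\eta_e\le1$, induction shows that each $z_v/A$ is within $\tfrac12$ of its ideal value and each $h_v$ is within $1/(2H)$ of its ideal value. The prediction is therefore unchanged.

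**(Arbitrary faults.)** Obtain $\delta'$ from $\delta$ by resetting the $r$ exceptional entries to $1$. With probability $p_1^r$, all $r$ of these devices have zero noise, and then the runs under $\delta$ and $\delta'$ coincide. The latter errs with probability at most $\zeta$. Hence $\operatorname{acc}(x,\delta)\ge p_1^r-\zeta$. ∎

### Supplementary Note 2: Replacing Drifted Sums by Maxima

For odd $k$ and independent standard exponential variables $E_1,\dots,E_k$, put

$$Y_k=\ln\frac{\ln2}{\operatorname{median}(E_1,\dots,E_k)}.$$

**Lemma 3 (Gain laws).** *For $0<\epsilon<1$ and $0<\xi\le\tfrac12$, there is an odd $k=O(\epsilon^{-2}\ln(1/\xi))$ such that:*

*(a) $e^{Y_k-\epsilon/2}\in[1-\epsilon,1]$ with probability at least $1-\xi$;*

*(b) for some $W$ independent of $Y_k$, the law of $Y_k+W$ is within total variation distance $\xi$ of $\mathcal N(0,\epsilon^2)$.*

*Proof.* The function $y\mapsto\Pr[E_1>e^y\ln2]=2^{-e^y}$ equals $\tfrac12$ at $0$ and has derivative at most $-\tfrac16$ on $[-1,1]$. Hoeffding's inequality gives

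$$\Pr[|Y_k|>y]\le2e^{-ky^2/18}\qquad(0\le y\le1). \tag{4}$$

Let $J=\lceil2\ln(8/\xi)\rceil$, and let $k$ be the least odd integer above $C_2J/\epsilon^2$, for a large absolute constant $C_2$. Taking $y=\epsilon/2$ in (4) proves (a).

For (b), put $R=\sqrt J$ and $Z=(Y_k/\epsilon)\mathbf 1\{|Y_k|\le\epsilon\}$. By (4), $\Pr[R|Z|>u]\le2e^{-C_2u^2/18}$ for all $u\ge0$. So, for large $C_2$,

$$\mathbb E\big[3R|Z|e^{2R|Z|}\big]\le\tfrac12,\qquad \Pr[\epsilon Z\ne Y_k]\le2e^{-J/2}. \tag{5}$$

Let $G$ be standard normal, with density $\psi$. Define $\Delta g(x)=g(x)-\mathbb Eg(x-Z)$. Repeated use of the fundamental theorem of calculus gives

$$\Delta^j\psi(x)=\mathbb E\big[Z_1\cdots Z_j\,\psi^{(j)}(x-V)\big],\qquad V=\sum_{i\le j}U_iZ_i.$$

Here the $Z_i$ are copies of $Z$, the $U_i$ are uniform on $[0,1]$, and all are independent. Put $\Sigma=\sum_{i\le j}|Z_i|$, so that $|V|\le\Sigma$. The Hermite identity $|\psi^{(j)}(y)|=|\mathbb E(y+\mathrm iG)^j|\,\psi(y)$ and the bound $\|G\|_j\le\sqrt j$ imply

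$$|\psi^{(j)}(y)|\le(|y|+R)^j\psi(y)\qquad(0\le j\le J).$$

For $|x|\le R$ we have $\psi(x-V)\le\psi(x)e^{R\Sigma}$ and $(2R+\Sigma)^j\le(2R)^je^{R\Sigma/2}$. By (5),

$$|\Delta^j\psi(x)|\le2^{-j}\psi(x)\qquad(|x|\le R,\ j\le J). \tag{6}$$

For $|x|>R$, use $1\le e^{R|x|-J}$ and substitute $y=x-V$. Completing the square gives

$$\int e^{R|y|}(|y|+R)^j\psi(y)\,dy\le2e^{J/2}\,\mathbb E|G+2R|^j\le2e^{J/2}(3R)^j.$$

Together with (5), this yields

$$\int_{|x|>R}|\Delta^j\psi|\le2e^{-J/2}\big(\mathbb E[3R|Z|e^{R|Z|}]\big)^j\le2e^{-J/2}\,2^{-j}. \tag{7}$$

Let $w=\sum_{j=0}^{J-1}\Delta^j\psi$. Then $\int w=1$, and telescoping gives $\mathbb Ew(x-Z)=\psi(x)-\Delta^J\psi(x)$. By (6), $w\ge0$ on $[-R,R]$. By (7), its negative part has integral at most $4e^{-J/2}$. The probability density $w_+/\int w_+$ is therefore within $8e^{-J/2}$ of $w$ in $L^1$. Also, (6) and (7) give $\|\Delta^J\psi\|_1\le3e^{-J/2}$.

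Let $W/\epsilon$ have this density. Then $Z+W/\epsilon$ is within total variation distance $5.5e^{-J/2}$ of $G$. Adding the truncation error in (5) gives at most $8e^{-J/2}\le\xi$. ∎

For any network, define its *gain model* by

$$z_v=g_v^+P_v^+-g_v^-P_v^-,\qquad P_v^\pm=\sum_{e:\,u\to v}[\pm\theta_e\eta_eh_u]_+ . \tag{8}$$

If $\phi\ge0$ and $\eta\ge0$, each nonzero term has the sign of its weight. In that case (8) is exactly the network under gain mismatch. This is the only use of nonnegativity.

Put $\xi=\gamma/8$. Apply Lemma 3 with error $\xi/N$ at the non-output neurons and with error $\xi$ at the output. This gives sample counts $k_v=k$ and $k_v=k_0$, respectively. All gains are independent, with one of the following laws.

- **Case (a).** The gain is $e^{Y_{k_v}+W}$ with $W=-\epsilon/2$, clipped to $[1-\epsilon,1]$.
- **Case (b).** The gain is log-normal as in Theorem 2(b), and $W$ is given by Lemma 3(b).

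The *max network* is obtained by replacing $g_v^\pm P_v^\pm$ in (8) with

$$e^{W_v^\pm}\ln2\cdot\operatorname*{median}_{j\le k_v}\ \max_{e:\,u\to v}\frac{[\pm\theta_e\eta_eh_u]_+}{E^\pm_{e,j}}. \tag{9}$$

The $E^\pm_{e,j}$ are standard exponential variables, the $W_v^\pm$ are copies of the relevant $W$, and all are independent. An empty maximum is $0$.

**Lemma 4 (Simulation).** *For every $x$ and $\eta$, the predictions of the gain model and the max network are within total variation distance $4\xi$.*

*Proof.* Let $a_e\ge0$ have sum $P$. For $y>0$ we have $\Pr[\max_ea_e/E_e\le y]=e^{-P/y}$, so the maximum has the law of $P/E_1$.

Given the earlier neurons, the two quantities (9) are therefore independent, with the laws of $e^{Y_{k_v}+W}P_v^\pm$. By induction along the graph, the max network has the same law as (8) with independent gains $e^{Y_{k_v}+W}$. Changing these to the prescribed gains costs at most $2(N-1)\xi/N+2\xi\le4\xi$ in total variation. ∎

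### Supplementary Note 3: Proofs of Theorems 2 and 3

A *list of width $t$* is a finite sequence of terms ending with the empty term. Each term is a conjunction of at most $t$ literals on distinct variables. The *value* of the list is the position of its first true term. A *$p$-restriction* independently leaves each variable free with probability $p$ and otherwise assigns it a uniform bit.

**Lemma 5 (Switching several lists).** *Take $q$ lists of width $t\ge1$, an integer $s\ge1$, and $p=1/(64t)$. Except with probability $2^{q-s}$, after a $p$-restriction a single decision tree of depth less than $s$ determines all their values.*

*Proof.* Process the lists in order. In the current list, find the first term not yet falsified. If it has no free variables, it is true, and we move to the next list. Otherwise query all its free variables and repeat.

Suppose that under a restriction $\rho$ this tree has a path with at least $s$ queries. Take the first such path and truncate it after $s$ queries. They form consecutive blocks, belonging to terms $T_1,\dots,T_m$. Let $\alpha_i$ be the path's answers on block $i$, and let $\beta_i$ be the assignment to that block that agrees with $T_i$.

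Encode $\rho$ by $\rho^*=\rho\beta_1\cdots\beta_m$ together with four items for each query: its list, its position in its term, its answer, and whether it ends a block. The list indices are nondecreasing, so these items have at most $2^{q+s}(4t)^s$ possible values.

The encoding is injective. Suppose we know $\rho\alpha_1\cdots\alpha_{i-1}\beta_i\cdots\beta_m$. Under it, the terms before $T_i$ in the indicated list are falsified. The term $T_i$ is not falsified, because $\beta_i$ agrees with it and later blocks contain none of its variables. We thus identify $T_i$ and its block, and can replace $\beta_i$ by $\alpha_i$. Once all blocks are identified, freeing their variables recovers $\rho$.

Finally, $\Pr[\rho]=(2p/(1-p))^s\Pr[\rho^*]\le(4p)^s\Pr[\rho^*]$. Summing over encodings bounds the failure probability by $2^q(32pt)^s=2^{q-s}$. ∎

**Proof of Theorem 2.** Discard the neurons with no path to the output. Fix $\eta$ and all random variables in (9). They are independent of $x$, and the max network is now deterministic. Put

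$$t=2k+\lceil\log_2(N/\xi)\rceil,\qquad t_0=2k_0+\lceil\log_2(1/\xi)\rceil.$$

Suppose the exact value of each predecessor of $v$ is given by a decision tree of depth at most $t$. For one maximum in (9), consider all pairs consisting of an incoming device and a leaf of its predecessor's tree. Each pair specifies a term and a candidate value for the maximum. Sort the pairs by decreasing candidate value. The first true term then determines the maximum. Thus $z_v$ and $h_v$ are determined by $2k_v$ lists of width $t$.

Apply $L$ successive restrictions. The first has $p=1/64$, because the sources have trees of depth at most one. The others have $p=1/(64t)$.

At stage $\ell<L$, apply Lemma 5 with $s=t$ to each non-output neuron of depth $\ell$. Each application fails with probability at most $\xi/N$. At stage $L$, apply it to the output with $s=t_0$, which fails with probability at most $\xi$. Except with probability $2\xi$, the restricted prediction therefore has a decision tree of depth less than $t_0$.

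The number of free variables is binomial with mean $n\,64^{-L}t^{-(L-1)}$. We have $t=O(\epsilon^{-2}\ln(N/\gamma))$ and $t_0=O(\epsilon^{-2}\ln(1/\gamma))$. So (2), with $C$ large, makes this mean at least $8t_0$. By the Chernoff bound, at least $t_0$ variables remain free, except with probability $e^{-t_0}\le\xi$.

A tree that leaves a free variable unread on every path agrees with parity on exactly half of the subcube. Filling the free variables uniformly produces a uniform input. The max network thus has average accuracy at most $\tfrac12+3\xi$.

Now average over the variables fixed at the start. By Lemma 4, the gain model has expected accuracy at most $\tfrac12+7\xi<\tfrac12+\gamma$. This proves (b). In case (a), some fixed choice of gains does no better than the expectation. ∎

**Proof of Theorem 3.** (a) Again discard the neurons with no path to the output, so that $N\le\Theta+1$. Use the gains of case (a). By immunity and Lemma 4, the max network is correct on each input with probability at least $\tfrac12+\gamma/2$. Its sample counts are at most some $\bar k=O(\ln(\Theta+2))$. By Fact 2, it suffices to give a constant-depth, polynomial-size circuit for each fixing of its randomness.

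If each predecessor of a neuron has at most $V$ possible values, each maximum has at most $\Theta V+1$. A median equals one of its arguments, so it has at most $\bar k(\Theta V+1)$ possible values. The neuron then has at most the square of this number. At constant depth, all these sets have polynomial size.

Represent each node by indicators of its possible values.

- The event that a maximum is at least $y$ is an OR of earlier indicators.
- The event that a median is at least $y$ is a function of at most $\bar k$ such ORs. It has a DNF in them with at most $2^{\bar k}$ terms, which is polynomial.
- The event that a median equals a given value is determined by two such events.
- Each indicator of $h_v$, and the event $z_v>0$, is an OR over pairs of values of the two medians.

Each layer therefore costs constant depth and polynomial size.

(b) Write the circuit as a constant-depth circuit of NOR gates over literals. Put $K=1/(1-\epsilon)$. Implement each gate by one ReLU neuron. It has a bundle of $T$ parallel bias devices of weight $1$ and, from each input, a bundle of $T$ devices of weight $-4K^2T$.

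Suppose every bundle contains a device with nonzero noise. By induction, false gates have value $0$ and true gates have value at least $1/(2K)$. Indeed, the bias contributes between $1/(2K)$ and $T$, while any true input contributes at most $-T$. Taking $T$ logarithmic in the circuit size makes the failure probability at most $\tfrac12-\gamma$.

(c) The lower bound is Theorem 2(a). For the upper bound, take the circuit of Fact 3, and represent AND gates by their values and OR gates by their negations. Every gate becomes a NOR, after negating literals where necessary. Part (b) then uses one neuron per gate and preserves the depth. ∎

**(Networks without injected noise.)** Let $\eta\equiv1$ and let $\phi$ be arbitrary. An immune network is then correct for every $x$ and every $\delta\in[1-\epsilon,1]^\Theta$. For fixed $x$ and gains in $[1-\epsilon,1]$, the run of (8) is a run of the network under such a drift: give each device the gain corresponding to the sign of its term.

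The gain model of case (a) is therefore always correct. Lemma 4 and the analysis of the max network do not use the sign of $\phi$. Hence no such network for parity satisfies (2), and the conclusion of Theorem 3(a) holds as well.
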